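# Limits on Estimating the VC Dimension of a Linear Model with Missing Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Mpoudeu and Clarke estimate a Vapnik-Chervonenkis (VC) dimension from a conjectured regression model and read it as the complexity of the true model. We find how accurate any such estimate can be. Our true model is linear, with at most $M$ independent covariates from a known bounded law, coefficient sizes in a fixed interval $[a,b]\subset(0,\infty)$, and Gaussian noise of bounded variance. The conjectured model contains $o(M)$ of the covariates. For each fixed $r$, the minimax error is asymptotic to one positive multiple of $M$, which we identify, at all sample sizes $M^{2r-2}\ll n\ll M^{2r}$. Finding the dimension exactly takes $\exp(\Theta(\log^2M))$ observations. For finitely supported or uniform covariates, the constant in this exponent is $2/\log\frac{b+a}{b-a}$.

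## 1. Complexity and Missing Variables

A model selection criterion ranks the models on a list. It does not usually say how much larger the true model is than the models being ranked. An estimate of the complexity of the true model would supply this, provided it could be computed from a model that is too small.

Empirical measurement of complexity goes back to Vapnik, Levin and Le Cun (1994). They recorded the discrepancy between two empirical risks at several sample sizes, called design points, and fitted a curve indexed by the VC dimension. Shao, Cherkassky and Li (2000) optimized the design. McDonald, Shalizi and Schervish (2011) proved concentration of the estimate, assuming that the measurements are centered on the curve.

Mpoudeu and Clarke (2018) carried the method over to regression. Under a similar centering assumption, their Sec. 3 bounds the error probability by $O(1/W)$, where $W$ counts bootstrap samples. They conjecture an exponential rate, and they leave open the best choice of design points.

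Their theory is phrased in terms of the dimension of the fitted class. Their applications need the dimension of the *true* model, since they select the model whose size best matches its own estimate. For instance, in the Abalone data a model with seven covariates gives the estimate eight, which they take as evidence of a missing variable. Their conclusions interpret the estimate as the complexity of the data generator.

Here we ask how far consistency in this second sense can be improved, allowing any objective function, design points and resampling scheme. The true model is linear with $d\le M$ covariates. These are independent with a known common bounded law, the coefficient sizes lie in $[a,b]$, and the noise is Gaussian with bounded variance. The estimator sees the response and $o(M)$ of the covariates. Write $\rho=(b+a)/(b-a)$.

Our first result, Theorem 6, is that the minimax error is a staircase in the sample size. For fixed $r$ and $M^{2r-2}\ll n\ll M^{2r}$,
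$$
\inf_{\hat d}\ \sup E|\hat d-d|\ \sim\ \frac{2\rho^r}{(1+\rho^r)^2}\,M,
$$
provided the first $r$ even cumulants of the covariate law are nonzero. The theorem also identifies the limit when some of them vanish. In particular, no polynomial sample size gives error $o(M)$.

Our second result, Theorem 9, is that finding $d$ exactly takes $\exp(\Theta(\log^2M))$ observations for every bounded covariate law. For finitely supported laws, such as those of genetic markers, and for the uniform law, the exponent is $(2+o(1))\log^2M/\log\rho$. The error probability can be made exponentially small in $n$, but the best rate constant is only $\exp(-\Theta(\log^2M))$.

Counting unobserved additive factors is an old problem in genetics; see Castle (1921). The closest mathematical work we know is Chen, De and Servedio (2020), extended to polynomials by Bao et al. (2025). Chen et al. test whether a linear function is $k$-sparse or $\epsilon$-far from it. They use the fact that cumulants of the response reveal power sums of the coefficients, and so do we. Their sample bounds are roughly $(k/\epsilon)^{O(k)}$ for well-behaved laws and a tower of height $O(k)$ for general bounded laws. They allow arbitrarily small coefficients, so their problem differs from ours, and their lower bounds concern the need for their assumptions. Fan et al. (2026) use moments to estimate the distribution of regression coefficients, but with the design observed. We know of no earlier determination of the risk or sample complexity of our counting problem.

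We rely on the duality between polynomial approximation and moment matching, developed by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Counting with Chebyshev polynomials is the method of Wu and Yang (2019) for support size. Daskalakis and Papadimitriou (2015) used matched power sums to compare sums of indicators. Three further steps give the sharp constants here. We realize the extremal measures by lists of coefficients with almost no loss. We compare the resulting laws in Hellinger distance, which doubles the exponent that a total variation bound would give. Finally, we show that enough cumulants are large enough to be used.

Sec. 2 derives the lower bound and presents an estimator. In Sec. 3 we prove that the two match. Sec. 4 gives numerical illustrations, and Sec. 5 discusses the consequences for model selection.

## 2. Deriving bounds for estimating VC dimension

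We fix notation in Subsec. 2.1, construct models that are hard to tell apart in Subsec. 2.2, and give the estimator in Subsec. 2.3.

### 2.1 The regression setting

Fix $0<a<b$, $\sigma_0>0$, and a law $\mu$ on $[-B,B]$ with mean zero and variance one. These are known. The positive constants $c$ and $C$ depend only on them, unless indicated, and may change from line to line. Let
$$
Y=\beta_0+\sum_{j=1}^d\beta_jX_j+\sigma\varepsilon, \tag{1}
$$
where $X_j\sim\mu$ and $\varepsilon\sim N(0,1)$ are all independent. Like Mpoudeu and Clarke, we identify the VC dimension of a linear model with its number of coefficients, here $d+1$; see Anthony and Bartlett (1999). So it suffices to estimate $d$.

The conjectured model contains $X_1,\dots,X_q$. The parameter space $\Theta_M$ is given by
$$
q\le d\le M,\qquad \beta_0\in\mathbb R,\qquad a\le|\beta_j|\le b\ \ (1\le j\le d),\qquad 0\le\sigma\le\sigma_0 .
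$$
Thus at most $K=M-q$ variables are missing. An *estimator* is any randomized function of $n$ independent copies of $(X_1,\dots,X_q,Y)$. This includes the estimator of Mpoudeu and Clarke applied to the conjectured model, with any tuning. Define
$$
\mathcal R(n,M)=\inf_{\hat d}\sup_{\Theta_M}E|\hat d-d|,\qquad
\mathcal E(n,M)=\inf_{\hat d}\sup_{\Theta_M}P(\hat d\ne d).
$$

Let $U$ be the difference of two independent variables with law $\mu$. The function $\Psi(w)=E\cosh(\sqrt w\,U)$ is entire, and $Ee^{zU}=\Psi(z^2)$. Near zero,
$$
\log\Psi(w)=2\sum_{m\ge1}\lambda_mw^m, \tag{2}
$$
where $(2m)!\,\lambda_m$ is the cumulant of $\mu$ of order $2m$. Hence $\lambda_1=1/2$ and $|\lambda_m|\le C^m$.

Put $I=[a^2,b^2]$. For $r\ge1$, let $\mathcal Q_r$ be the real span of $1$ and those monomials $u^m$, $1\le m\le r$, for which $\lambda_m\ne0$. The quantity that governs the risk is
$$
\tau_r=\max\{Q(0):Q\in\mathcal Q_r,\ |Q|\le1\text{ on }I\}.
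$$
Let $T_m$ be the Chebyshev polynomials, and let $x(u)=(b^2+a^2-2u)/(b^2-a^2)$, which maps $I$ onto $[-1,1]$. Among polynomials of degree at most $r$ bounded by one on $[-1,1]$, $T_r$ is largest at every point to the right of that interval. Therefore
$$
1\le\tau_r\le T_r(x(0))=\tfrac12(\rho^r+\rho^{-r}), \tag{3}
$$
and $\tau_r=T_r(x(0))$ if $\lambda_1,\dots,\lambda_r$ are all nonzero.

### 2.2 Models of different dimension with the same cumulants

We need two lists of squared coefficients that have different lengths but matching power sums. Duality gives lists with fractional multiplicities. The following proposition repairs the damage done by rounding them. Its proof uses the device behind the Bernstein-Szegő polynomials; see Szegő (1939).

**Proposition 1.** *If the real numbers $e_1,\dots,e_r$ satisfy $\sum_m|e_m|/m\le1/3$, there are $x_1,\dots,x_r\in(-1,1)$ with $\sum_iT_m(x_i)=e_m$ for $m=1,\dots,r$.*

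**Proof.** Let $1+g_1z+\dots+g_rz^r$ be the Taylor polynomial of $\exp(-2\sum_me_mz^m/m)$. Then $\sum_m|g_m|\le e^{2/3}-1<1$. So
$$
p=T_r+\sum_{m=1}^{r-1}g_mT_{r-m}+g_r/2
$$
has the sign of $T_r$ at the points $\cos(i\pi/r)$, $0\le i\le r$. It therefore has $r$ roots $x_i\in(-1,1)$. Its leading coefficient is $2^{r-1}$, and hence
$$
\prod_{i=1}^r(1-2x_iz+z^2)=2z^rp\Big(\frac{z+z^{-1}}2\Big)=1+\sum_{m=1}^rg_mz^m+O(z^{r+1}).
$$
Take logarithms, use $\log(1-2xz+z^2)=-2\sum_{m\ge1}T_m(x)z^m/m$, and compare coefficients. ∎

**Proposition 2.** *For all integers $r,\delta\ge1$ there are lists $u_1,\dots,u_k$ and $v_1,\dots,v_{k-\delta}$ in $I$, with $k\le\delta(1+\tau_r)/2+12r^3$, such that*
$$
\lambda_m\sum_ju_j^m=\lambda_m\sum_jv_j^m,\qquad m=1,\dots,r. \tag{4}
$$

**Proof.** Give $\mathcal Q_r$ the supremum norm on $I$. The dual unit ball is the convex hull of the functionals $Q\mapsto\pm Q(y)$, $y\in I$, and the functional $Q\mapsto Q(0)$ has norm $\tau_r$. By Carathéodory's theorem there are at most $r+2$ points $y_i\in I$ and real weights $w_i$ with
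$$
Q(0)=\sum_iw_iQ(y_i)\quad(Q\in\mathcal Q_r),\qquad \sum_i|w_i|\le\tau_r .
$$
Taking $Q=1$ gives $\sum_iw_i=1$. So the positive weights sum to at most $(1+\tau_r)/2$.

By rounding partial sums, choose integers $\nu_i$ with $|\nu_i-\delta w_i|\le1$ and $\sum_i\nu_i=\delta$. The errors
$$
e_m=\sum_i(\delta w_i-\nu_i)T_m(x(y_i))
$$
satisfy $e_0=0$ and $|e_m|\le r+2$. Let $\ell=3r(r+2)$. Apply Proposition 1 to $(e_m/\ell)$ and to the zero vector. After mapping back to $I$, we get points $y'_1,\dots,y'_r$ and $y''_1,\dots,y''_r$, respectively.

The list $u$ consists of $\nu_i$ copies of each $y_i$ with $\nu_i>0$, and $\ell$ copies of each $y_i'$. The list $v$ consists of $|\nu_i|$ copies of each $y_i$ with $\nu_i<0$, and $\ell$ copies of each $y_i''$. By construction,
$$
\sum_jQ(u_j)-\sum_jQ(v_j)=\delta\sum_iw_iQ(y_i)
$$
for $Q=T_m\circ x$, $0\le m\le r$, and hence for every $Q$ of degree at most $r$. For $Q\in\mathcal Q_r$ the right side is $\delta Q(0)$. This gives (4) and shows that the lengths differ by $\delta$. Finally,
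$$
k\le\delta(1+\tau_r)/2+(r+2)+\ell r\le\delta(1+\tau_r)/2+12r^3 .\qquad ∎
$$

We can now state the lower bound. Write $H^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$ for squared Hellinger distance.

**Theorem 3.** *Let $K$ be sufficiently large, and let $r\ge1$ satisfy $\rho^r\le K/4$. Put*
$$
\delta=\Big\lfloor\frac{K-5\sqrt K}{1+\tau_r}\Big\rfloor\ge1,\qquad \Delta_r=\Big(\frac{Cr}{K}\Big)^{2r}.
$$
*There are two points of $\Theta_M$ whose values of $d$ differ by $2\delta$ and whose laws for one observation satisfy $H^2\le\Delta_r$. Consequently, for every $n$,*
$$
\mathcal R(n,M)\ge\delta\big(1-\sqrt{n\Delta_r}\big),\qquad
\mathcal E(n,M)\ge\max\Big\{\frac{1-\sqrt{n\Delta_r}}2,\ \frac{e^{-2n\Delta_r}}4\Big\}. \tag{5}
$$

**Remark:** The noise variance is bounded, while the missing variables contribute variance of order $K$ and may be discrete. To compare densities, we give both models a small common block of evenly spaced coefficients. We then invert along a shifted contour, as in Daniels (1954), to control relative errors in the tails.

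**Proof.** *The two models.* By (3), $1+\tau_r\le K/2$, so $\delta\ge1$. Also $r=O(\log K)$. Take the lists of Proposition 2. Let $L=\lceil\sqrt K\rceil$, and append to both lists the squares of
$$
\beta_i^*=a+i(b-a)/L,\qquad i=1,\dots,L.
$$
For large $K$, the longer list now has at most $\lfloor K/2\rfloor$ entries. Append equally many copies of $a^2$ to both lists until the longer has exactly that length. Equation (4) still holds.

In both models set $\beta_0=0$, $\beta_1=\dots=\beta_q=a$ and $\sigma=\sigma_0$. Each entry $u_j$ supplies two missing variables to the first model, with coefficients $\sqrt{u_j}$ and $-\sqrt{u_j}$. The second model is built from $v$ in the same way. The dimensions differ by $2\delta$.

Since $\lambda_1\ne0$, the unobserved part of $Y$ has the same variance $V=2\sum_ju_j+\sigma_0^2$ in both models, and $cK\le V\le CK$. That part is independent of the observed covariates. So it suffices to compare the density $f_u$ of
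$$
Z_u=V^{-1/2}\Big(\sum_j\sqrt{u_j}\,U_j+\sigma_0\varepsilon\Big)
$$
with the corresponding density $f_v$. Here the $U_j$ are independent copies of $U$.

*Low frequencies.* Let $G_u(z)=Ee^{zZ_u}$ and $\Lambda=K^{1/5}$. For complex $z$ with $|z|\le2\Lambda$, (2) gives
$$
G_u(z)=e^{z^2/2+h_u(z)},\qquad h_u(z)=2\sum_{m\ge2}\lambda_m\Big(\frac{z^2}V\Big)^m\sum_ju_j^m .
$$
The $m$th term has modulus at most $K(C|z|^2/K)^m$. Thus $h_u$ and $h_v$ are $O(K^{-1/5})$ on this disc. By (4), their terms agree for $m\le r$, so
$$
|e^{h_u(z)}-e^{h_v(z)}|\le K^{-r}(C|z|^2)^{r+1}. \tag{6}
$$

*High frequencies.* Let $y,t$ be real with $|y|\le\Lambda<|t|$, and put $s=t/\sqrt V$. Define $g(w)=E[1-\cos w(U_1-U_2)]$.

Tilt the law of $U$ by the factor $\exp(y\sqrt{u_j/V}\,U)$. Since $U$ is bounded and $\Lambda=o(\sqrt V)$, the tilted law has density at least $1/2$ with respect to the original. Its characteristic function $\varphi_j$ therefore satisfies $1-|\varphi_j(w)|^2\ge g(w)/4$. It follows that
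$$
\frac{|G_u(y+it)|}{G_u(y)}\le\exp\Big(-\frac{\sigma_0^2s^2}2-\frac18\sum_jg(s\sqrt{u_j})\Big). \tag{7}
$$
We use $|U_1-U_2|\le4B$ and $E(U_1-U_2)^2=4$, and consider three ranges of $s$. Set $s_0=1/(4Bb)$.

1. If $|s|\le s_0$, the inequality $1-\cos w\ge w^2/4$ on $[-1,1]$ gives $\sum_jg(s\sqrt{u_j})\ge s^2\sum_ju_j\ge t^2/4$.

2. If $|s|\ge s_0$, the average of $g(s\beta)$ over $\beta\in[a,b]$ is at least
$$
1-E\big|\operatorname{sinc}\big(s(b-a)(U_1-U_2)/2\big)\big|\ge c_0>0,
$$
where $\operatorname{sinc}w=(\sin w)/w$ and $c_0$ does not depend on $s$. Since $g$ is 2-Lipschitz, $L^{-1}\sum_ig(s\beta_i^*)\ge c_0-2|s|(b-a)/L$. So the sum in (7) is at least $c_0L/2$ when $s_0\le|s|\le c_1L$, where $c_1=c_0/(4(b-a))$.

3. If $|s|>c_1L$, then $\sigma_0^2s^2/4\ge cL^2$.

Since $L\ge\Lambda^2$, in every range (7) is at most $\exp(-c\Lambda^2-\sigma_0^2t^2/(4V))$. Its integral over $|t|>\Lambda$ is therefore $O(e^{-c\Lambda^2})$. The same holds for $v$.

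*Comparing the densities.* The Gaussian noise makes $G_u(y+it)$ integrable in $t$. Fourier inversion of the tilted density gives
$$
f_u(y)=\frac1{2\pi}\int G_u(y+it)e^{-y(y+it)}\,dt .
$$
For $z=y+it$ we have $z^2/2-yz=-(y^2+t^2)/2$. Also $G_u(y)e^{-y^2}\le C\phi(y)$ for $|y|\le\Lambda$, where $\phi$ is the standard normal density. Thus, uniformly for $|y|\le\Lambda$,
$$
\frac{f_u(y)}{\phi(y)}=\int_{-\Lambda}^{\Lambda}e^{h_u(y+it)}\phi(t)\,dt+O(e^{-c\Lambda^2}), \tag{8}
$$
and likewise for $v$.

In particular, $f_u\ge\phi/2$ on $[-\Lambda,\Lambda]$, so $(\sqrt{f_u}-\sqrt{f_v})^2\le2(f_u-f_v)^2/\phi$ there. By Chernoff's bound, each law puts mass at most $Ce^{-\Lambda^2/2}$ outside this interval. Now (6), (8) and the Cauchy-Schwarz inequality yield
$$
H^2\le4K^{-2r}C^{2r+2}\iint(y^2+t^2)^{2r+2}\phi(y)\phi(t)\,dy\,dt+Ce^{-c\Lambda^2}.
$$
The integral equals $2^{2r+2}(2r+2)!$. The last term is at most $K^{-2r}$, because $r=O(\log K)$. Hence $H^2\le(Cr/K)^{2r}$.

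*Consequences.* Let $A=\int\min(dP_0^n,dP_1^n)$ for the two models. Averaging the loss over them gives $\mathcal R\ge\delta A$ and $\mathcal E\ge A/2$. Le Cam's inequalities give $A\ge1-\sqrt{nH^2}$ and $A\ge\frac12(1-H^2/2)^{2n}$; see Tsybakov (2009), Sec. 2.4. Since $\Delta_r\le1$ for large $K$, (5) follows. ∎

The same calculation limits any rule that accepts a model when its estimated dimension is close to its size, if the rule must work at every noise level.

**Proposition 4.** *Suppose a test based on $n$ copies of $(X_1,\dots,X_q,Y)$ accepts with probability at least $1-\alpha$ whenever (1) holds with $d=q$, for every $\sigma>0$. For large $K$, there is a point of $\Theta_M$ with at least $K-1$ missing variables at which it accepts with probability at least $1-\alpha-C\sqrt n/K$.*

**Proof.** Take the first model above with $r=1$. Compare it with the model having the same observed coefficients, no missing variables, and $\sigma^2=V$. For the latter, (8) holds with $h_v=0$, and (6) holds with $r=1$. Hence $H^2\le C/K^2$, and the laws of the samples are within $C\sqrt n/K$ in total variation. ∎

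### 2.3 An Estimator Based on Cumulants

Let $p_1=\sum_{j=1}^d\beta_j^2+\sigma^2$, and let $p_m=\sum_{j=1}^d\beta_j^{2m}$ for $m\ge2$. For a polynomial $Q(u)=1-\sum_{m=1}^rc_mu^m$, put
$$
S=\sum_{m=1}^rc_mp_m=d-\sum_{j=1}^dQ(\beta_j^2)+c_1\sigma^2. \tag{9}
$$
When $Q$ is small on $I$ and $c_1\sigma^2$ is negligible, $S$ is close to $d$. We estimate it from the responses alone.

**Algorithm #1. Inputs:** responses $Y_1,\dots,Y_n$, and a polynomial $Q\in\mathcal Q_r$ with $Q(0)=1$ and $|Q|\le1$ on $I$.

1. Form $D_i=Y_{2i}-Y_{2i-1}$ for $i\le N=\lfloor n/2\rfloor$.
2. Form the power series $\hat F(w)=N^{-1}\sum_i\cosh(\sqrt w\,D_i)$.
3. For each $m\le r$ with $c_m\ne0$, let $\hat p_m$ be the coefficient of $w^m$ in $\log\hat F(w)$, divided by $2\lambda_m$.
4. Return $\hat S=\sum_mc_m\hat p_m$.

Only the first $r$ even sample moments of the $D_i$ are needed.

**Proposition 5.** *Let $n\ge2$ and $1\le r\le cM$. Suppose $\eta\in(0,1]$ and $|\lambda_m|\ge\eta$ whenever $c_m\ne0$. Then, throughout $\Theta_M$,*
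$$
E\min(|\hat S-S|,M)\le\frac{(CM/r)^r}{\eta\sqrt n}. \tag{10}
$$

**Proof.** We first bound the coefficients. In the expansion of $Q$ in the polynomials $T_j\circ x$, every coefficient has size at most 2. Moreover,
$$
T_j(x(u))=T_j(x(0))\prod_{i=1}^j(1-u/u_{ji}),\qquad u_{ji}\in I. \tag{11}
$$
Hence $\sum_m|c_m|\le2(r+1)\rho^r(1+a^{-2})^r\le C^r$.

Next, let
$$
F(w)=E\hat F(w)=e^{\sigma^2w}\prod_{j=1}^d\Psi(\beta_j^2w).
$$
If $c$ is small, then on $|w|\le8r/M$ we have $\log F(w)=2\sum_m\lambda_mp_mw^m$ and $|\log F(w)|\le Cr$. On $|w|=2r/M$,
$$
E|\cosh(\sqrt w\,D_1)|^2\le F(4|w|)\le e^{Cr},
$$
so $E|\hat F(w)/F(w)-1|\le C^r/\sqrt n$.

Let $\zeta$ be the maximum of $|\hat F/F-1|$ on $|w|\le r/M$. By Cauchy's formula, $\zeta$ is at most twice the average of this function on $|w|=2r/M$. Thus $E\zeta\le C^r/\sqrt n$.

If $\zeta\le1/2$, then $\log(\hat F/F)$ is analytic and bounded by $2\zeta$ on the smaller disc. Cauchy's estimate gives $|\lambda_m||\hat p_m-p_m|\le\zeta(M/r)^m$, and so $|\hat S-S|\le C^r\eta^{-1}\zeta(M/r)^r$. If $\zeta>1/2$, then $M\le2\zeta(2M/r)^r$. Taking expectations gives (10). ∎

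## 3. Proof of Optimality

We now choose $Q$ so that Algorithm #1 attains the bounds of Theorem 3. Throughout, $M\to\infty$, and $A\ll A'$ means $A/A'\to0$.

**Theorem 6.** *Suppose $q=o(M)$. For every fixed $r\ge1$ and $M^{2r-2}\ll n\ll M^{2r}$,*
$$
\mathcal R(n,M)=(1+o(1))\frac{M}{1+\tau_r}. \tag{12}
$$
*If $\lambda_1,\dots,\lambda_r$ are nonzero, then $1/(1+\tau_r)=2\rho^r/(1+\rho^r)^2$.*

*If $|\lambda_m|\ge c^m$ for all $m$, there is a constant $C$ such that (12) also holds for $r=r(M)$, provided*
$$
r\rho^r\ll M,\qquad (CM/r)^{2r-2}\ll n\ll (M/(Cr))^{2r}.
$$

**Remark:** The condition $|\lambda_m|\ge c^m$ holds for the symmetric two-point law and the uniform law. Their moment generating functions have only imaginary zeros, so all the $w_j$ in (13) below are positive.

**Proof.** In either case $\delta\sim M/(1+\tau_r)$ and $n\Delta_r\to0$. Theorem 3 therefore gives the lower bound.

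For the upper bound, choose $Q\in\mathcal Q_r$ with $Q(0)=1$ and $|Q|\le1/\tau_r$ on $I$. Let $\hat d$ be the point of $[0,M]$ nearest to $(\tau_r\hat S+M)/(1+\tau_r)$. By (9), $S=d+\theta d/\tau_r+c_1\sigma^2$ for some $|\theta|\le1$. Thus
$$
\frac{\tau_rS+M}{1+\tau_r}-d=\frac{M-(1-\theta)d+\tau_rc_1\sigma^2}{1+\tau_r}.
$$
Since $0\le(1-\theta)d\le2M$, Proposition 5 gives
$$
E|\hat d-d|\le\frac M{1+\tau_r}+|c_1|\sigma_0^2+\frac{(CM/r)^r}{\eta\sqrt n}.
$$
For fixed $r$, the last two terms are $o(M)$. For growing $r$, take $Q=(T_r\circ x)/\tau_r$. Then $|c_1|\le r/a^2$ by (11), and we may take $\eta=c^r$. The stated conditions make both terms $o(M/\tau_r)$. The explicit value of $1/(1+\tau_r)$ comes from (3). ∎

To find $d$ exactly we need $|Q|$ of order $1/M$, and hence degree at least of order $\log M$. For a general law, some of the required cumulants could be zero or extremely small. The next proposition shows that enough of them are usable.

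We say that $\mu$ satisfies the *strip condition* if the zeros of $z\mapsto Ee^{zX_1}$ have bounded real parts. The uniform law satisfies it. So does every finitely supported law, because an extreme atom dominates when $|\operatorname{Re}z|$ is large.

**Proposition 7.**

1. *There are an integer $\Gamma$ and integers $2\le m_1<m_2<\cdots$ with $m_i\le\Gamma i$ and $|\lambda_{m_i}|\ge c^{m_i}$.*
2. *Under the strip condition, for every $\alpha>0$ there is $c_\alpha\in(0,1)$ such that $\{m:|\lambda_m|<c_\alpha^m\}$ has upper density at most $\alpha$.*

**Remark:** Chen et al. (2020) also use Hadamard's factorization to find large cumulants. They obtain exponentially long gaps, uniformly over laws on $[-B,B]$. The constants here depend on $\mu$.

**Proof.** The function $\Psi$ has order at most $1/2$. It is not a polynomial, since all its Taylor coefficients are positive. Hadamard's theorem gives an infinite product $\Psi(w)=\prod_j(1+w/w_j)$ with $\sum_j|w_j|^{-1}<\infty$.

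Let $R_1<R_2<\cdots$ be the distinct values of $|w_j|$, and let $\theta_j=\arg w_j\in(-\pi,\pi]$. Comparison with (2) gives
$$
(-1)^{m-1}2m\lambda_m=\sum_jw_j^{-m}=\sum_lR_l^{-m}\chi_l(m),\qquad
\chi_l(z)=\sum_{|w_j|=R_l}e^{-iz\theta_j}. \tag{13}
$$
For fixed $l$, the terms after the $l$th contribute $O(R_{l+1}^{-m})$.

For part 1, suppose $\chi_1$ has $J$ distinct frequencies. The vector $(\chi_1(m),\dots,\chi_1(m+J-1))$ is a fixed invertible Vandermonde matrix applied to a vector whose entries have modulus at least one. So one of its entries has modulus at least $c$. By (13), every sufficiently late block of $J$ consecutive integers contains an $m$ with $|\lambda_m|\ge c^m$. Choose one from each of a sequence of adjacent blocks.

For part 2, note that $\Psi(z^2)=Ee^{zX_1}Ee^{-zX_1}$. The strip condition therefore implies $\theta_j\to0$. Fix $l$ such that $|\theta_j|\le\alpha/(2e)$ whenever $|w_j|=R_l$. Then $|\chi_l(z)|\le\chi_l(0)e^{\alpha|z|/(2e)}$. Jensen's formula on the circle of radius $eT$ shows that $\chi_l$ has at most $\alpha T/2$ zeros in $|z|\le T$. Thus $\{m:\chi_l(m)=0\}$ has upper density at most $\alpha/2$.

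Next fix $k\le l$. We claim that the upper density of $\{m:0<|\chi_k(m)|\le\vartheta\}$ tends to zero with $\vartheta$. The powers of the point $(e^{-i\theta_j})_{|w_j|=R_k}$ are equidistributed in the closed subgroup of the torus that it generates. This subgroup has finitely many components, each a translate of a torus. The value $\chi_k(m)$ is the sum of the coordinates of the $m$th power. On each component, the coordinate sum is a trigonometric polynomial, so it vanishes either identically or on a null set. On components of the second kind, the closed set where its modulus is at most $\vartheta$ has measure tending to zero. This proves the claim.

Choose $\vartheta$ so that the $l$ exceptional sets just described have total upper density at most $\alpha/2$. Outside a set of upper density at most $\alpha$, there is then a first $k\le l$ with $\chi_k(m)\ne0$, and $|\chi_k(m)|>\vartheta$. For large such $m$, (13) gives $2m|\lambda_m|\ge\vartheta R_l^{-m}/2$. ∎

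It remains to build polynomials that use only these orders.

**Proposition 8.**

1. *Let $m_1<\dots<m_s$ be positive integers with $m_i\le\Gamma i$. There is a linear combination $Q$ of $1,u^{m_1},\dots,u^{m_s}$ with $Q(0)=1$ and $|Q|\le(1-(a/b)^{2\Gamma})^s$ on $I$.*
2. *For every $\theta>0$ there is $C_\theta>1$ with the following property. For all $r$ and $E\subset\{1,\dots,r\}$, there is a polynomial $Q$ of degree at most $r$, with $Q(0)=1$ and no monomial $u^m$ for $m\in E$, such that $|Q|\le2C_\theta^{|E|}e^{\theta r}\rho^{-r}$ on $I$.*

**Proof.** For part 1, let $\xi_1,\dots,\xi_s$ be independent standard exponential variables. For $t\ge0$, the probability $P(\sum_i\xi_i/m_i\le t)$ is one plus a linear combination of the $e^{-m_it}$. Write it as $Q(b^2e^{-t})$, which defines a polynomial of the required form.

The sum $\sum_i\xi_i/i$ has the law of the maximum of $s$ independent standard exponentials (Rényi, 1953). Since $m_i\le\Gamma i$,
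$$
0\le Q(b^2e^{-t})\le P\Big(\sum_i\xi_i/i\le\Gamma t\Big)=(1-e^{-\Gamma t})^s.
$$
On $I$ we have $e^{-t}\ge a^2/b^2$, which proves part 1.

For part 2, let $Q_0(u)=T_r(x(u))/T_r(x(0))$ and
$$
Q=\prod_{m\in E}\Big(1-\frac um\frac d{du}\Big)Q_0 .
$$
The factor indexed by $m$ multiplies $u^j$ by $1-j/m$. So $Q(0)=1$, and the unwanted monomials are removed.

If $x=(z+z^{-1})/2$ with $|z|\ge1$, then $|T_r(x)|\le|z|^r$, and $|z|\to1$ as $x$ approaches $[-1,1]$. Hence there is $h>0$, independent of $r$, such that $|Q_0(e^t)|\le2e^{\theta r}\rho^{-r}$ for complex $t$ within distance $h$ of $[\log a^2,\log b^2]$. This settles the case where $E$ is empty.

Otherwise let $s=|E|$. In the variable $t$, the operator $u\,d/du$ is $d/dt$. Apply the factors one at a time, shrinking the neighborhood by $h/s$ each time. By Cauchy's estimate, the bound grows in total by at most
$$
\prod_{m\in E}\Big(1+\frac s{hm}\Big)\le\prod_{i=1}^s\frac si\Big(1+\frac1h\Big)\le\big(e(1+1/h)\big)^s.\qquad ∎
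$$

Let $n^*(M)$ be the least sample size at which some estimator equals $d$ with probability at least $2/3$ throughout $\Theta_M$. Let
$$
\gamma(M)=\limsup_{n\to\infty}\,-\frac1n\log\mathcal E(n,M)
$$
be the best exponential rate of consistency.

**Theorem 9.** *Suppose $q\le M/2$. For every law $\mu$ as in Subsec. 2.1,*
$$
(2-o(1))\frac{\log^2M}{\log\rho}\le\log n^*(M)\le C\log^2M .
$$
*Under the strip condition,*
$$
\log n^*(M)=(2+o(1))\frac{\log^2M}{\log\rho}.
$$
*Both statements also hold with $1/\gamma(M)$ in place of $n^*(M)$.*

**Remark:** Under the strip condition, the leading constant depends neither on the covariate law nor on the noise bound.

**Proof.** In Theorem 3 take the largest $r$ with $\rho^r\le K/4$. Then $r=\log M/\log\rho+O(1)$, and
$$
\log(1/\Delta_r)=(2+o(1))\log^2M/\log\rho .
$$
By (5), $n^*\ge1/(9\Delta_r)$ and $\gamma\le2\Delta_r$. These are the lower bounds.

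For the upper bounds, suppose $r=O(\log M)$ and we have $Q\in\mathcal Q_r$ with
$$
Q(0)=1,\qquad c_1=0,\qquad |Q|\le\frac1{4M}\ \text{on }I,
$$
for which Proposition 5 applies with $\eta=e^{-O(r)}$. By (9), $|S-d|\le1/4$. Rounding $\hat S$ therefore gives $d$ unless $|\hat S-S|\ge1/4$. By Markov's inequality, this has probability at most four times the right side of (10). Hence
$$
\log n^*\le2r\log M+O(r). \tag{14}
$$

For general $\mu$, use part 1 of Propositions 7 and 8 with $s=\lceil(b/a)^{2\Gamma}\log(4M)\rceil$ and $r=\Gamma s$. Since $m_1\ge2$, we have $c_1=0$. So (14) gives $\log n^*\le C\log^2M$.

Under the strip condition, fix $0<\theta<\frac12\log\rho$ and choose $\alpha>0$ with $C_\theta^{2\alpha}\le e^\theta$. Set
$$
r=\Big\lceil\frac{\log(8M)}{\log\rho-2\theta}\Big\rceil,\qquad E=\{1\}\cup\{m\le r:|\lambda_m|<c_\alpha^m\}.
$$
For large $M$, part 2 of Proposition 7 gives $|E|\le2\alpha r$. Part 2 of Proposition 8 then supplies $Q$ with $|Q|\le2e^{2\theta r}\rho^{-r}\le1/(4M)$ on $I$. Here $c_1=0$, and we may take $\eta=c_\alpha^r$. By (14),
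$$
\limsup_{M\to\infty}\frac{\log n^*(M)}{\log^2M}\le\frac2{\log\rho-2\theta}.
$$
Now let $\theta\to0$.

Finally, split a larger sample into blocks of size $n^*$ and take a majority vote. Hoeffding's inequality gives $\mathcal E(n,M)\le\exp(-\lfloor n/n^*\rfloor/18)$. So $1/\gamma\le18n^*$, which completes the proof. ∎

## 4. Numerical Illustrations

The simulations of Mpoudeu and Clarke draw coefficients with mean 5 and standard deviation 3. To use a comparable range, take $[a,b]=[2,8]$, so that $\rho=5/3$. Table 1 evaluates Theorem 6 for symmetric two-point or uniform covariates.

| Sample size | Limit of $\mathcal R(n,M)/M$ |
|---|---|
| $1\ll n\ll M^2$ | 0.469 |
| $M^2\ll n\ll M^4$ | 0.389 |
| $M^4\ll n\ll M^6$ | 0.292 |
| $M^6\ll n\ll M^8$ | 0.203 |
| $M^8\ll n\ll M^{10}$ | 0.134 |
| $M^{10}\ll n\ll M^{12}$ | 0.085 |

*Table 1: Limiting minimax error for coefficient sizes in $[2,8]$ and $q=o(M)$.*

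Guessing $M/2$ without any data gives 0.5. A fixed number of observations per coefficient, such as the ten to roughly thirty used in those simulations, lies in the first row. Exact identification takes about $\exp(3.9\log^2M)$ observations, to leading order in the exponent.

A small instance shows the mechanism:
$$
7^2+7^2=3^2+5^2+8^2,\qquad 7^4+7^4=3^4+5^4+8^4 .
$$
Repeat each side twenty times. For any symmetric covariate law, this gives models with 40 and with 60 missing variables whose unexplained parts have the same first five moments.

The covariates in those simulations are Gaussian, and in that case more data never removes the first step. The missing coefficients affect the law of the observations only through their sum of squares. So $K$ coefficients equal to $a$ give exactly the same law as $k=\lceil Ka^2/b^2\rceil$ coefficients equal to $a\sqrt{K/k}\in[a,b]$. At every sample size the minimax error is at least $(K-k)/2$, which is asymptotically the value in the first row.

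## 5. Conclusions

We have determined how well the dimension of the true linear model (1) can be estimated from a conjectured model that omits most of its variables. The minimax error falls in steps, which can occur only at the sample sizes $M^2,M^4,\dots$ after the first. Exact identification is possible for every known bounded covariate law, at a quasi-polynomial cost. The lower bounds persist in any larger parameter space, for instance one allowing dependent covariates or an unknown covariate law.

These bounds limit any sharpening of the consistency theorem of Mpoudeu and Clarke when its target is the dimension of the data generator. By (5), no choice of design points or number of bootstrap samples drives the worst-case error probability to zero at a fixed sample size. An exponential rate in $n$ is attainable, and Theorem 9 gives the logarithmic order of the best rate constant.

The bounds do not restrict criteria such as BIC that compare fits on a list containing the true covariates. They concern what a model that is too small can reveal about the variables it lacks. We have not determined the risk at the steps $n\asymp M^{2r}$, or whether the constant in Theorem 9 holds without the strip condition.
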